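# Adaptive Regulation to Invariant Sets with One Auxiliary Equation and Periodic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyukin, Efimov and van Leeuwen compensate $d$ matched unknown parameters in an $n$-dimensional plant by a controller of order $n+2d$. We show that order $d+1$ suffices if the coefficients may be periodic in time. For every $C^\infty$ plant with dissipative nominal dynamics and bounded, nonexpansive parameter dynamics, the compensation error then tends to zero and lies in $L_p$ for all $p>2$. It lies in $L_2$ if the plant is analytic. We also prove two lower bounds for exact controllers, those having, for every parameter value, an invariant graph of correct estimates and zero error. Periodic algorithms in finite form cannot in general have order $d$. Smooth time-invariant controllers with a time-invariant graph and a locally uniform $L_2$ bound need order at least $d+n-2$ for certain polynomial plants with $d=O(n^3)$.

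## 1. Introduction

A feedback may steer a system to a cycle, or to a more complicated invariant set, although no strict Lyapunov function for that set is available. Conventional adaptation then cancels only the part of the uncertainty that a weak Lyapunov function detects. The remainder can change the motion on the target, or the target itself.

The remedy is to make the whole compensation error vanish, and this costs additional differential equations. Suppose that the plant has $n$ states, $m$ inputs and $d$ unknown parameters. Tyukin, Efimov and van Leeuwen (2004), cited below as TEL, obtain a square-integrable error with $n+2d$ equations. They compare this with the $nd+d+n$ equations of Panteley, Ortega and Moya (2002).

TEL use algorithms in finite form (Tyukin, Prokhorov and van Leeuwen, 2003), which are close to immersion and invariance (Astolfi and Ortega, 2003). Such algorithms have order $d$ when a certain partial differential equation is solvable. Dynamic scaling avoids that equation at order $n+d+1$ (Karagiannis, Sassano and Astolfi, 2009). The classical series-parallel identifier, applied to the actuated coordinates, has order $m+d$ (Narendra and Annaswamy, 1989). Every general design that we know of spends at least one auxiliary equation on each input.

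We prove three results about this cost.

* With periodic coefficients, **one** auxiliary equation suffices for every smooth plant satisfying Assumptions 1 and 2 below, whatever $n$ and $m$ are. The error belongs to $L_p$ for $p>2$, and to $L_2$ for analytic plants.
* Among exact periodic algorithms in finite form, this last equation cannot in general be removed.
* Time dependence is essential. For certain polynomial plants, exact time-invariant controllers with a locally uniform $L_2$ bound need at least $n-2$ auxiliary equations. The controller may be tailored to the plant, and it need not be in finite form or admit a Lyapunov function.

Estimation from one scalar filtered equation is due to Pomet and Praly (1992); see also Praly, Bastin, Pomet and Jiang (1991). By itself it controls only one projection of the error. The new ingredient is an explicit waveform, depending only on $m$, which makes this projection determine the whole error, with a quantitative bound. Related ideas are observability from one generic output (Aeyels, 1981; Takens, 1981) and the use of periodic feedback against obstructions to stabilization (Coron, 1992).

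Section 2 states the problem. Section 3 gives the theorems, followed by their proofs in Subsections 3.1–3.5. Section 4 lists what remains open.

We write $|\cdot|$ for the Euclidean norm, $|v|_H^2=v^THv$, and $L_f$ for the Lie derivative along $f$. The matrix $J$ rotates the plane by $\pi/2$. The Fourier coefficients of a $1$-periodic function $F$ are $F[l]$, $l\in\mathbb Z$. Constants denoted by $C$ may change from line to line.

## 2. Problem formulation

The plants of TEL are
$$
\dot x=f(x)+G\big(\phi(x)\theta+u\big),\qquad \dot\theta=S(\theta), \tag{1}
$$
where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, and $\theta\in\mathbb R^d$ is unknown. After discarding redundant inputs, the constant matrix $G$ has a left inverse $G^+$. A nominal feedback $u_0(x)$ is given, and $f_0=f+Gu_0$. We take $f,u_0,\phi,S$ to be $C^\infty$, which is more regularity than TEL require. In terms of the *compensation error*
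$$
e=\phi(x)\theta+u-u_0(x),
$$
the plant reads $\dot x=f_0(x)+Ge$.

**Assumption 1.** There is $H=H^T>0$ such that $H\,DS(\theta)+DS(\theta)^TH\le0$ for all $\theta$. The equation $\dot\theta=S(\theta)$ has a solution bounded on $[0,\infty)$.

The flow of $S$ does not increase $H$-distances. Its solutions are therefore bounded uniformly over compact sets of initial values.

**Assumption 2.** There is a smooth proper function $U_0\ge0$ such that $L_{f_0}U_0<0$ outside a compact set.

This holds whenever all nominal trajectories approach a compact target. Indeed, there is then a compact globally asymptotically stable set (Hale, 1988), and such a set has a smooth Lyapunov function (Lin, Sontag and Wang, 1996). Our controller uses $U_0$, but only its behaviour at infinity matters.

The next assumption corresponds to Assumptions 4 and 5 of TEL, with the sign condition made explicit. It is needed only to identify the limit set.

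**Assumption 3.** There are $\psi\in C^1(\mathbb R^n)$ and a continuous function $\varphi$ with $c\varphi(c)\ge0$ for all $c\in\mathbb R$, such that $\psi L_{f_0}\psi\le-\psi\varphi(\psi)$. The target $\Omega^*$ is the largest invariant set of $f_0$ in $\{\varphi(\psi(x))=0\}$.

A *controller of order $k$* is a system
$$
\dot z=g(t,x,z),\qquad u=h(t,x,z),\qquad \hat\theta=\vartheta(t,x,z),\qquad z\in\mathbb R^k. \tag{2}
$$
Its maps are periodic in $t$ and smooth in the other variables, with all those derivatives jointly continuous. It is in *finite form* if $z=(\hat\theta_I,\xi)\in\mathbb R^d\times\mathbb R^{k-d}$ and $\hat\theta=\hat\theta_I+\beta(t,x,\xi)$.

**Definition 1.** The controller is *exact* if there is a $C^1$ map $\Pi(t,x,\theta)$, smooth in $(x,\theta)$, such that for all $t,x,\theta$, at $z=\Pi(t,x,\theta)$,
$$
\vartheta=\theta,\qquad h=u_0-\phi\theta,\qquad g=\partial_t\Pi+\partial_x\Pi\,f_0+\partial_\theta\Pi\,S. \tag{3}
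$$
An exact controller is *time-invariant* if $g,h,\vartheta$ and $\Pi$ do not depend on $t$.

Thus a correctly initialized controller keeps the correct estimate and leaves the nominal motion undisturbed. The first identity forces $k\ge d$. We call $k-d$ the number of *auxiliary equations*.

**Definition 2.** The controller has the *$L_p$ property* if all closed-loop solutions exist for $t\ge0$, and $\int_0^\infty|e|^p\,dt$ is bounded on every compact set of initial values $(x,z,\theta)(0)$.

The controller of TEL is in finite form, exact and time-invariant. In their notation its invariant graph is $\xi=x$, $\nu=\hat\theta=\theta$. Under their hypotheses, the estimates in their Subsections 3.1 and 3.2 give the $L_2$ property. We ask how many of its $n+d$ auxiliary equations are needed.

## 3. Main Results

The construction sends all $m$ components of $e$ through one scalar filter, each on its own infinite set of carrier frequencies. A smooth signal has very little energy at high frequencies, so the components cannot cancel each other on all carriers.

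Let $\mathbf v_1,\dots,\mathbf v_m$ be the standard basis of $\mathbb R^m$, with indices read modulo $m$. Put
$$
b(t)=2\sum_{j\ge1}4^{-j}\cos(2\pi2^jt)\,\mathbf v_j. \tag{4}
$$
This function is $1$-periodic and $C^1$, with $|b|\le1$ and $|\dot b|\le4\pi$.

Choose a smooth function $U$ such that, as $|x|\to\infty$,
$$
U-|G^+x|\to+\infty,\qquad L_{f_0}U+4\pi|G^+x|+|G^+f_0|\to-\infty. \tag{5}
$$
A sufficiently fast increasing function of $U_0$ will do, because $L_{f_0}U_0$ has a negative maximum on each compact shell $\{j\le U_0\le j+1\}$ with $j$ large. Define
$$
\sigma(t,x)=U(x)+b(t)^TG^+x,\qquad a(t,x)=G^T\nabla U(x)+b(t).
$$
The controller has states $\hat\theta\in\mathbb R^d$ and $\xi\in\mathbb R$:
$$
\begin{aligned}
u&=u_0(x)-\phi(x)\hat\theta,\qquad \eta=\sigma(t,x)-\xi,\\
\dot\xi&=\partial_t\sigma+L_{f_0}\sigma+\eta,\\
\dot{\hat\theta}&=S(\hat\theta)+H^{-1}\phi(x)^Ta(t,x)\,\eta.
\end{aligned} \tag{6}
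$$
It is in finite form with $\beta=0$. It is exact, with invariant graph $\hat\theta=\theta$, $\xi=\sigma(t,x)$. It uses neither $\dot x$ nor a bound on $\theta$.

**Theorem 1.** *Under Assumptions 1 and 2, controller (6), of order $d+1$, has the following properties.*

1. *All closed-loop solutions are bounded, and $e(t)\to0$.*
2. *It has the $L_p$ property for every $p>2$. If $f_0,\phi,S$ are real analytic, it has the $L_2$ property.*
3. *The $\omega$-limit set of $x(t)$ is invariant under $f_0$. If Assumption 3 holds, then $x(t)\to\Omega^*$.*
4. *If $S=0$ and $\phi(x(t))$ is persistently exciting, then $\hat\theta(t)\to\theta$.*

For the first lower bound, take an oscillator with unknown frequency. Let $n=m=2$, $G=I$, $u_0=0$, $S=0$, and
$$
f_0=(1-|x|^2)x+Jx,\qquad
\phi(x)\theta=\theta_1Jx+(1-|x|^2)\sum_{i=2}^d\theta_ix_1^{i-2}x. \tag{7}
$$

**Theorem 2.** *For every $d\ge1$, every exact periodic controller of order $d$ in finite form for plant (7) has a closed-loop solution with $\inf_{t\ge0}|e(t)|>0$.*

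Plant (7) satisfies Assumptions 1–3, with $\psi=|x|^2-1$ and $\varphi(c)=2c|c+1|$. So $d+1$ is the least order at which exact periodic algorithms in finite form achieve $e\to0$ for all the plants considered here.

The second lower bound requires a sufficiently varied regressor. Call $\phi$ *$N$-rich* if the following holds. For every smooth immersion $X$ of a neighbourhood of $0\in\mathbb R^2$ into $\mathbb R^n$, and every smooth $\mathbb R^m$-valued function $w$, there is $\theta$ with
$$
\phi(X(s))\theta=w(s)+O(|s|^{N+1}).
$$

**Theorem 3.** *Let $S=0$, and let $p\ge1$ be an integer. Suppose that $f_0$ vanishes on a smooth $\nu$-dimensional submanifold $\mathcal M$ whose tangent spaces lie in $\operatorname{Im}G$, and that $\phi$ is $N$-rich with $N=10np^3$. Then every exact time-invariant controller with the $L_p$ property has order $k\ge d+\nu-1$.*

For example, if $f_0$ vanishes on a ball, the bound is $d+m-1$. For polynomial plants we obtain the following separation.

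**Corollary.** *Let $m=n\ge4$, $G=I$, $S=0$ and $f_0=(1-|x|^2)x$. Let $N=80n$ and $d\ge n(N+1)(N+2)$. For almost every $n\times d$ matrix $\phi$ of polynomials of degree at most $N$, an exact time-invariant controller with the $L_2$ property needs at least $n-2$ auxiliary equations. Controller (6) has this property with one.*

The parameter value that defeats a smaller controller in Theorem 3 depends on that controller. The theorem therefore does not cover designs tuned to a known bound on $\theta$.

### 3.1 Boundedness of the closed loop

Write $\tilde\theta=\theta-\hat\theta$. Equations (1) and (6) give
$$
e=\phi(x)\tilde\theta,\qquad \dot\eta+\eta=a(t,x)^Te. \tag{8}
$$

**Lemma 1.** *Solutions of (1), (6) starting in a given compact set remain in a compact set, and $\int_0^\infty\eta^2dt$ is uniformly bounded on them.*

*Proof.* Integrating $DS$ along the segment from $\hat\theta$ to $\theta$ gives $\tilde\theta^TH(S(\theta)-S(\hat\theta))\le0$. Hence $V=\eta^2+|\tilde\theta|_H^2$ satisfies
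$$
\dot V\le-2\eta^2+2\eta a^Te-2\tilde\theta^T\phi^Ta\,\eta=-2\eta^2.
$$
On the interval of existence, this bounds $\hat\theta$ and $\int\eta^2$ uniformly, and gives $|\eta|\le c$ for some constant $c$.

By (5) there is $R$ such that $\dot\xi<0$ whenever $|x|\ge R$. When $|x|\le R$ we have $\xi=\sigma-\eta\le c_1$, where $c_1=c+\max_{t,\,|x|\le R}\sigma$. Consequently $\xi\le\max(\xi(0),c_1)$. Thus $\sigma=\xi+\eta$ is bounded above. The first condition in (5) now bounds $x$, and hence $\xi$. In particular the solutions exist for all $t\ge0$. ∎

### 3.2 Recovering the error from one scalar signal

We isolate one term of a lacunary series, as in the classical analysis of the Weierstrass function (Hardy, 1916).

**Lemma 2.** *Let $\kappa\ge0$ and $N\ge\kappa+4$ be integers. Let $F:\mathbb R\to\mathbb R^m$ and $F_0:\mathbb R\to\mathbb R$ be $1$-periodic, with $C^N$ norms at most $A$. Suppose that $Y=F_0+b^TF$ satisfies $|Y[l]|\le(1+|l|)\delta$ for all $l$. Then, for every $Q\ge1$,*
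$$
\|F\|_{C^\kappa}\le C\big(Q^{\kappa+4}\delta+Q^{\kappa+3-N}A\big),\qquad C=C(m,\kappa,N). \tag{9}
$$

*Proof.* We have $|F[l]|+|F_0[l]|\le CA(1+|l|)^{-N}$. Fix a component $i\in\{1,\dots,m\}$. Choose $q=2^j\in(Q,2^mQ]$ with $j\equiv i\pmod m$, so that $b[q]=q^{-2}\mathbf v_i$.

If $|l|\le q/4$, then $q+l$ is at distance at least $q/4$ from $0$ and from every frequency of $b$ other than $q$. Since $\sum_l|b[l]|\le1$, the convolution formula yields
$$
\big|Y[q+l]-q^{-2}F_i[l]\big|\le CAq^{-N}.
$$
Hence $|F_i[l]|\le C(q^3\delta+q^{2-N}A)$ for these $l$, and
$$
\sum_{|l|\le q/4}(1+|l|)^\kappa|F_i[l]|\le C\big(q^{\kappa+4}\delta+q^{\kappa+3-N}A\big).
$$
The same sum over $|l|>q/4$ is at most $CAq^{\kappa+1-N}$. Together these bounds prove (9). ∎

The actual error inherits the roughness of $b$, so we apply Lemma 2 to a nearby smooth signal. For $t\ge1/2$ put
$$
I_t=[t-\tfrac12,t+\tfrac12],\qquad \delta(t)=\Big(\int_{I_t}\eta^2d\tau\Big)^{1/2}.
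$$

**Lemma 3.** *Fix a compact set of initial values and $\varepsilon\in(0,1)$. There is $C$ such that all the corresponding solutions satisfy*
$$
|e(t)|\le C\delta(t)^{1-\varepsilon},\qquad t\ge\tfrac12. \tag{10}
$$
*If $f_0,\phi,S$ are real analytic, this also holds with $\varepsilon=0$.*

*Proof.* Put $\zeta=(x,\theta,\hat\theta)$ and
$$
E(\zeta)=\phi(x)(\theta-\hat\theta),\qquad
\mathcal F(\zeta)=\big(f_0(x)+GE(\zeta),\,S(\theta),\,S(\hat\theta)\big).
$$
By Lemma 1, $\zeta$ stays in a compact set, and $|\dot\zeta-\mathcal F(\zeta)|\le C|\eta|$. Let $\mathcal Q$ be a closed cube containing the unit neighbourhood of this set.

Fix $t$ and write $\delta=\delta(t)$. Let $\bar\zeta$ be the trajectory of $\mathcal F$ with $\bar\zeta(t)=\zeta(t)$, and let $\bar x$ be its first component. By Gronwall's inequality there is a constant $\delta_0\in(0,1]$ such that, if $\delta\le\delta_0$, then
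$$
\bar\zeta(\tau)\in\mathcal Q,\qquad |\bar\zeta(\tau)-\zeta(\tau)|\le C\delta\qquad(\tau\in I_t). \tag{11}
$$
For $\delta>\delta_0$, (10) follows from the boundedness of $e$. So assume $\delta\le\delta_0$.

Let $\chi$ be a translate of a fixed smooth cutoff, supported in the interior of $I_t$ and equal to $1$ near $t$. On $I_t$ define
$$
F=\chi E(\bar\zeta),\qquad F_0=\chi\,\nabla U(\bar x)^TGE(\bar\zeta),
$$
and extend both periodically. Then $F(t)=e(t)$. By (8) and (11),
$$
Y=F_0+b^TF=\chi(\dot\eta+\eta)+O(\delta)\quad\text{uniformly on } I_t.
$$
Integration by parts gives $|Y[l]|\le C(1+|l|)\delta$.

The field $\mathcal F$ is smooth and $\bar\zeta$ stays in $\mathcal Q$. So, for each $N$, the $C^N$ norms of $F$ and $F_0$ are bounded by a constant. Apply Lemma 2 with $\kappa=0$ and $Q=\delta^{-1/(N+1)}$, or let $Q\to\infty$ if $\delta=0$. We obtain
$$
|e(t)|\le C\delta^{1-4/(N+1)}.
$$
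Taking $N$ large proves (10).

In the analytic case we use an ascending chain argument of Bautin type (see Françoise and Yomdin, 1997). The ring of germs of real analytic functions along a compact cube is Noetherian (Frisch, 1967). Hence there is $\kappa$ such that the components of all $L_{\mathcal F}^jE$, $j\ge0$, lie in the ideal generated by the components of
$$
\mathbf E=(E,L_{\mathcal F}E,\dots,L_{\mathcal F}^\kappa E).
$$
Thus $|L_{\mathcal F}^jE|\le C_j|\mathbf E|$ on $\mathcal Q$ for every $j$.

Put $\mu=|\mathbf E(\zeta(t))|$. Since $|\frac d{d\tau}\mathbf E(\bar\zeta)|\le C|\mathbf E(\bar\zeta)|$, we have $|\mathbf E(\bar\zeta)|\le C\mu$ on $I_t$. By the Leibniz rule, Lemma 2 therefore applies with $N=\kappa+4$ and $A=C\mu$. Also $\mu\le C\|F\|_{C^\kappa}$, because $\chi=1$ near $t$. Hence
$$
\mu\le C\big(Q^{\kappa+4}\delta+\mu/Q\big).
$$
A sufficiently large fixed $Q$ gives $|e(t)|\le\mu\le C\delta$. ∎

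### 3.3 Proof of Theorem 1

Lemma 1 gives boundedness. It also gives $\delta(t)\to0$ and a uniform bound on
$$
\int_{1/2}^\infty\delta(t)^2dt\le\int_0^\infty\eta^2dt.
$$
Statements 1 and 2 now follow from Lemma 3 with $1-\varepsilon=2/p$.

Let $t_j\to\infty$ and $x(t_j)\to x^*$. Since $x$ is bounded and $e\to0$, Gronwall's inequality shows that $x(t_j+\cdot)$ converges, locally uniformly on $\mathbb R$, to the nominal trajectory through $x^*$. So the limit set is invariant under $f_0$.

Under Assumption 3, suppose that $\psi(x(t))$ has a limit value $c$ with $\varphi(c)\ne0$. The sign condition and continuity give $\varphi(0)=0$, so $c\ne0$. Take $c>0$; the other case is symmetric. For large $t$ we have $\dot\psi\le-\varphi(c)/2<0$ whenever $\psi$ lies in a small interval around $c$. Thus $\psi$ leaves this interval through its lower end and cannot return, a contradiction. The limit set lies in $\{\varphi(\psi)=0\}$, and hence in $\Omega^*$. This proves statement 3.

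Finally, let $S=0$ and $\int_t^{t+T}\phi^T\phi\,d\tau\ge cI$ for some $c,T>0$ and all $t\ge0$. Since $\dot{\hat\theta}\in L_2$, the variation of $\tilde\theta$ on $[t,t+T]$ tends to zero. Therefore
$$
c|\tilde\theta(t)|^2\le\int_t^{t+T}|\phi(x(\tau))\tilde\theta(t)|^2d\tau
=\int_t^{t+T}|e|^2d\tau+o(1)\to0.\qquad∎
$$

### 3.4 The last auxiliary equation (proof of Theorem 2)

Let $\hat\theta=z+\beta(t,x)$, with period $T$. Exactness gives $\Pi=\theta-\beta$, so every point $(t,x,z)$ lies on the graph for the parameter value $\hat\theta$. By (3),
$$
u=-\phi\hat\theta,\qquad g=-\partial_t\beta-\partial_x\beta\,f_0,
\qquad\text{and hence}\qquad \dot{\hat\theta}=\partial_x\beta\,\phi\,\tilde\theta.
$$
The circle $x=(\cos\alpha,\sin\alpha)$ is invariant. Put $B(t,\alpha)=\beta_1(t,\cos\alpha,\sin\alpha)$. On the circle,
$$
\dot\alpha=1+\tilde\theta_1,\qquad
\dot{\tilde\theta}_1=-\partial_\alpha B\;\tilde\theta_1,\qquad |e|=|\tilde\theta_1|.
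$$
The substitution $\tilde\theta_1=\exp\ell$ makes this system Hamiltonian in $(\alpha,\ell)$, with Hamiltonian $\ell+\exp\ell+B(t,\alpha)$.

We use the Poincaré–Birkhoff theorem (Birkhoff, 1913). Suppose that an area-preserving homeomorphism of a closed annulus, isotopic to the identity, has a lift moving the two boundary lines in opposite directions. Then that lift has a fixed point.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Replace $B$ in the Hamiltonian by $\chi(\ell/R)B$. For large $R$ the modified system satisfies
$$
|\dot\alpha-1-\exp\ell|\le1,\qquad |\dot\ell|\le c:=\max|\partial_\alpha B|. \tag{12}
$$
Its time-$T$ map preserves area and the annulus $|\ell|\le3R$. On the boundary circles it advances $\alpha$ by $T(1+\exp(\pm3R))$.

Fix an integer $j$ with $2\pi j>3T$. For large $R$, the number $2\pi j$ lies strictly between these two advances. So there is a $T$-periodic solution on which $\alpha$ gains $2\pi j$ per period. At some instant $\dot\alpha=2\pi j/T$, and at that instant (12) gives $1<\exp\ell\le2\pi j/T$. At all times, therefore,
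$$
|\ell|\le\log(2\pi j/T)+cT.
$$
If $R$ exceeds this bound, the solution also solves the unmodified system. The remaining components of $\hat\theta$ follow by integration, and $|e|=\exp\ell$ is bounded away from zero. ∎

### 3.5 Time-invariant controllers (proofs of Theorem 3 and the Corollary)

If the order is too small, there is a surface of plant states over which the controller state does not move. We choose $\theta$ so that the plant almost rotates on this surface, and then find true solutions that follow the rotation for a long time.

The error of the approximate rotation is of finite order $N$, while the closed loop has dimension much larger than $N$. We therefore need a shadowing estimate whose exponent does not depend on that dimension. It comes from a determinant bound for the resolvent, a standard device in operator theory (Gohberg and Krein, 1969).

**Lemma 4.** *Let $T\ge1$ be an integer and $M$ a real $D\times D$ matrix. Suppose that $\|M-I\|\le C_0$, and that $|(M-I)v|\le C_0|v|/T$ on a subspace of codimension at most $r$. Then the map*
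$$
(y_0,\dots,y_T)\mapsto(y_{j+1}-My_j)_{0\le j<T}
$$
*has a linear right inverse of Euclidean operator norm at most $CT^{2r+1}$, where $C=C(D,r,C_0)$.*

*Proof.* Let $R=M-I$ have eigenvalues $\mu_i$ and singular values $s_1\ge\dots\ge s_D$. Then $s_i\le C_0$ for all $i$, and $s_i\le C_0/T$ for $i>r$.

Put $\tau=4DT$. Choose $\varrho\in[1+1/T,1+2/T]$ at distance at least $1/\tau$ from all the numbers $|1+\mu_i|$. This is possible because the excluded set has length at most $1/(2T)$.

Let $\mu\in\mathbb C$ satisfy $|1+\mu|=\varrho$. Then $|\mu|\ge1/T$ and $|\mu-\mu_i|\ge1/\tau$, so
$$
|\mu|\le|\mu-\mu_i|(1+\tau|\mu_i|),\qquad
s_i(\mu I-R)\le|\mu|+s_i\le|\mu|(1+\tau s_i).
$$
The inequality of Weyl (1949) gives $\prod_i(1+\tau|\mu_i|)\le\prod_i(1+\tau s_i)$. Hence
$$
\|(\mu I-R)^{-1}\|=\frac{\prod_{i<D}s_i(\mu I-R)}{\prod_{i\le D}|\mu-\mu_i|}
\le T\prod_{i\le D}(1+\tau s_i)^2\le CT^{2r+1}.
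$$
This bounds the resolvent of $M$ on the circle of radius $\varrho$.

Extend a given right-hand side $(w_j)$ by zero to $\mathbb Z$. By Parseval's identity, the equation $\varrho\tilde y_{j+1}-M\tilde y_j=\varrho^{-j}w_j$ has a unique square-summable solution, of norm at most $CT^{2r+1}\|w\|$. It is real by uniqueness. Take $y_j=\varrho^j\tilde y_j$ for $0\le j\le T$, and note that $\varrho^T\le\exp2$. ∎

*Proof of Theorem 3.* Suppose that $k\le d+\nu-2$. Since $k\ge d$, we have $n\ge\nu\ge2$. For a fixed true parameter $\theta$, write the closed loop as
$$
\dot\zeta=\mathcal G(\zeta)=\big(f_0(x)+Ge(\zeta),\,g(\zeta)\big),\qquad \zeta=(x,z).
$$
By (3), the set
$$
\mathcal R=\{(x,\Pi(x,\theta')):x\in\mathcal M,\ \theta'\in\mathbb R^d\}
$$
is a submanifold of dimension $\nu+d$. On it $f_0=0$, $g=0$ and $e=\phi(x)(\theta-\theta')$.

*Step 1: approximate periodic solutions.* The map $\Pi:\mathcal M\times\mathbb R^d\to\mathbb R^k$ has constant rank near a point where its rank is maximal. Its level sets there have dimension at least two. So there is an immersed disc $s\mapsto(X(s),\Theta(s))$ on which $\Pi$ has a constant value $z^*$. Since $\Theta=\vartheta(X,z^*)$, the map $X$ is itself an immersion.

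By richness we can fix $\theta$ so that
$$
\phi(X(s))\big(\theta-\Theta(s)\big)=G^+DX(s)Js+O(|s|^{N+1}). \tag{13}
$$
Put $Z(s)=(X(s),z^*)$. The vector $DX(s)Js$ lies in $\operatorname{Im}G$, so
$$
\mathcal G(Z(s))=DZ(s)Js+O(|s|^{N+1}).
$$
Thus $Z(0)$ is an equilibrium, and $\zeta_\rho(t)=Z(\rho\cos t,\rho\sin t)$ solves the closed-loop equation up to $O(\rho^{N+1})$. The matrix $G^+DX(0)$ is injective, so (13) also gives $c>0$ such that, for small $\rho$ and all $t$,
$$
|e(\zeta_\rho(t))|\ge2c\rho. \tag{14}
$$

Let $P$ be the time-$2\pi$ map of $\mathcal G$ near $Z(0)$, and put $\zeta_0=\zeta_\rho(0)$. The true solution from $\zeta_0$ stays within $C\rho^{N+1}$ of $\zeta_\rho$ on $[0,2\pi]$. In particular,
$$
|P(\zeta_0)-\zeta_0|\le C\rho^{N+1}. \tag{15}
$$

*Step 2: the derivative of $P$.* The codimension of $\mathcal R$ is $n+k-\nu-d\le n-2$. Let $\lambda=0$ be independent local equations for $\mathcal R$ near $Z(0)$. By Hadamard's lemma, $(f_0,g)=\Gamma\lambda$ for a smooth matrix $\Gamma$. On $\mathcal R$ we therefore have $D\mathcal G=\Gamma\,D\lambda+(G\,De,0)$, and so
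$$
|D\mathcal G(Z(s))v|\le C|W(s)v|,\qquad W(s)=D(\lambda,e)(Z(s)).
$$
The matrix $W$ has at most $2n$ rows, and it has $p(p+1)/2$ Taylor coefficients of degree less than $p$ at $0$. Their common kernel $\mathcal N$ has codimension at most $r=np(p+1)$. For $v\in\mathcal N$ we get $|D\mathcal G(Z(s))v|\le C|s|^p|v|$.

Let $A(t)$ be $D\mathcal G$ along the true solution from $\zeta_0$, for $0\le t\le2\pi$. It is uniformly bounded, and $|A(t)v|\le C\rho^p|v|$ for $v\in\mathcal N$. The solution of $\dot y=A(t)y$, $y(0)=v$, satisfies $\frac d{dt}(y-v)=A(y-v)+Av$. By Gronwall's inequality, $M=DP(\zeta_0)$ satisfies
$$
\|M-I\|\le C,\qquad |(M-I)v|\le C\rho^p|v|\quad(v\in\mathcal N). \tag{16}
$$

*Step 3: true solutions.* Fix $K\ge1$, and put $T=\lceil K\rho^{-p}\rceil$ and $\gamma=p(2r+1)$. From now on $C$ may depend on $K$, but not on $\rho$. By (16), Lemma 4 provides a right inverse of norm at most $C\rho^{-\gamma}$.

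The points $\zeta_0+y_j$, $0\le j\le T$, form an orbit of $P$ exactly when
$$
y_{j+1}-My_j=P(\zeta_0+y_j)-\zeta_0-My_j,\qquad 0\le j<T. \tag{17}
$$
By (15) and Taylor's formula, the sequence on the right has norm at most $C(T^{1/2}\rho^{N+1}+\|y\|^2)$. Since $N=10np^3$ and $n\ge2$, we have $N+1-p/2\ge2\gamma+2$. On the ball $\|y\|\le\rho^{\gamma+1}$ this norm is therefore at most $C\rho^{2\gamma+2}$.

Applying the right inverse gives a sequence of norm at most $C\rho^{\gamma+2}$. For small $\rho$ we have obtained a continuous map of the ball into itself. Brouwer's theorem gives a fixed point, which solves (17).

The corresponding closed-loop solution stays within $C\rho^2$ of $\zeta_\rho(t)$ on $[0,2\pi T]$. By (14), for small $\rho$,
$$
\int_0^{2\pi T}|e|^pdt\ge2\pi T(c\rho)^p\ge2\pi c^pK.
$$
Neither $c$ nor $\theta$ depends on $K$, and the initial state can be taken arbitrarily close to $Z(0)$. Since $K$ is arbitrary, the $L_p$ property fails. ∎

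This proof uses (3) only for $x\in\mathcal M$. It therefore also covers schemes with regressor filters, provided that they have smoothly parametrized rest states with the correct estimate and zero error when the plant rests on $\mathcal M$.

*Proof of the Corollary.* Put $q=(N+1)(N+2)/2$. The $N$-jets of immersions $X$ at $0\in\mathbb R^2$ form an open semialgebraic subset of $\mathbb R^{nq}$. Fix one of them. Since $X$ has a smooth local left inverse, every $N$-jet of a function of $s$ is the jet of a polynomial in $X(s)$ of degree at most $N$. Hence the linear map sending $\phi$ to the $nq\times d$ matrix of the jets of the columns of $\phi\circ X$ is onto.

Matrices of rank less than $nq$ have codimension $d-nq+1>nq$. The semialgebraic set of pairs (jet, $\phi$) with deficient rank thus has smaller dimension than the space of all $\phi$. Its projection to that space has measure zero, so almost every $\phi$ is $N$-rich.

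Apply Theorem 3 with $p=2$ and with the unit sphere as $\mathcal M$, so that $\nu=n-1$. Theorem 1 applies with $U_0=|x|^2$ and $H=I$. ∎

## 4. Conclusion

For smooth plants satisfying Assumptions 1 and 2, periodic coefficients reduce the order $n+2d$ of TEL to $d+1$. This is optimal among exact periodic algorithms in finite form. The error is in $L_p$ for every $p>2$, and the $L_2$ property is retained for analytic plants. Exact time-invariant controllers with the $L_2$ property can require $d+n-2$ equations, so for them the dependence on $n$ cannot be removed. If time is counted as a state on a circle, controller (6) has $d+2$ states, and it escapes Theorem 3 because it never rests.

Two questions remain open. We have not excluded periodic controllers of order $d$ that are not in finite form. We also do not know whether order $d+1$ allows the $L_2$ property for all smooth plants. The effect of measurement noise on (6), whose high carriers have small amplitudes, has not been studied here.
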